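# RELAXATION CANNOT FULLY ACCELERATE PARALLEL PROJECTION AND GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

For two closed convex sets with linear regularity constant $\kappa$, the equally weighted extrapolated parallel projection method halves the distance to the intersection in $O(\kappa)$ iterations, whereas Nesterov's method needs $O(\sqrt\kappa)$. We show that no choice of the relaxation parameters closes this gap. There is a constant $p>1/2$ such that, for every large $\kappa$, one problem forces every sequence of relaxations in $[0,2]$ to use at least a multiple of $\kappa^p$ iterations. Its dimension is finite and depends on $\kappa$. For relaxations bounded away from $0$ and $2$, the worst-case order is exactly $\kappa$. In an infinite dimensional Hilbert space, the same construction gives one smooth convex function on which the gradient method misses the rate $n^{-2}$ by a power of $n$ for every sequence of nonnegative step sizes. These bounds apply to adaptive rules, random rules, and parameters chosen in hindsight. The exponents obtained for unrestricted parameters are very close to the accelerated ones and are not claimed to be sharp.

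## 1. INTRODUCTION

Parallel projection methods move along an average of projections, and Fejér monotonicity often permits a very long step in that direction. The extrapolated steps of Merzlyakov [8] and Pierra [13] exploit this fact, as does the block-iterative framework of Combettes [6]. Their speed is well documented numerically [5], [6, Remarks 5.14 and 6.2]. We ask whether, with suitable relaxations, they can be as fast as methods with momentum. The question arises already for two sets.

**Definition 1.1** A pair $(S_1,S_2)$ of closed convex subsets of a Hilbert space $\mathcal H$ with $S=S_1\cap S_2\neq\varnothing$ is *$\kappa$-regular* if

$$(\forall x\in\mathcal H)\quad d_S(x)^2\le\kappa\,\big(d_{S_1}(x)^2+d_{S_2}(x)^2\big)/2. \tag{1}$$

**Algorithm 1.2** Given $x_n\in\mathcal H$, choose $\lambda_n\in[0,2]$. If $x_n\in S$, put $x_{n+1}=x_n$. Otherwise put $\bar x_n=(P_{S_1}x_n+P_{S_2}x_n)/2$ and

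$$x_{n+1}=x_n+\lambda_nL_n(\bar x_n-x_n),\quad\text{where}\quad L_n=\frac{d_{S_1}(x_n)^2+d_{S_2}(x_n)^2}{2\|\bar x_n-x_n\|^2}. \tag{2}$$

This scheme contains [6, Algorithm 6.1] for two exact projectors with equal weights. It is an instance of the gradient method

$$x_{n+1}=x_n-\gamma_n\nabla f(x_n),\quad\text{where}\quad\gamma_n\in[0,+\infty[, \tag{3}$$

applied to $f=(d_{S_1}^2+d_{S_2}^2)/4$. Nesterov's method [12] applied to this function achieves $f(x_n)=O(d_S(x_0)^2/n^2)$. Under (1), it therefore halves $d_S$ in $O(\sqrt\kappa)$ iterations.

There are reasons to hope that (2) and (3) could do as well. Chebyshev steps fully accelerate (3) on quadratic functions [16], and random steps do so asymptotically on separable ones [2]. Long steps give a partial acceleration on all smooth convex functions [1], which randomization improves [20]. Relaxing an adaptive step also produces large gains in experiments [14], [15]. In the opposite direction, the lower bounds of [17], [18], [19] concern, to our knowledge, schedules fixed in advance, so that the hard function may depend on the schedule. The steps in (2) depend on the problem and escape such bounds.

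We construct problems which are hard for all parameter sequences at once. The results are as follows.

- For some $p>1/2$ and every large $\kappa$, there is a $\kappa$-regular pair in a Euclidean space on which Algorithm 1.2 needs at least a multiple of $\kappa^p$ iterations to halve $d_S$, whatever the relaxations in $[0,2]$ (Theorem 6.3).
- For relaxations in $[\delta,2-\delta]$, with $\delta\in\,]0,1[$ fixed, the worst-case order is exactly $\kappa$ (Theorem 6.4).
- In infinite dimension, there are a convex function with Lipschitz gradient and a starting point such that every orbit of (3) satisfies $f(x_n)-\min f\ge cn^{-r}$, where $c>0$ and $r<2$. An analogous bound holds for strongly convex functions (Theorem 5.1).

Section 2 contains preliminaries. In Section 3 we build a convex function whose gradient remains oblique to the direction of the minimizer at every point that (3) can reach. The iteration then behaves as if the Hessian had a nonreal eigenvalue. Section 4 shows that this costs a fixed amount at each scale of curvature. Sections 5 and 6 treat the gradient method and Algorithm 1.2.

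**Notation.** Hilbert spaces are real, with scalar product $\langle\cdot\mid\cdot\rangle$ and norm $\|\cdot\|$. We write $B(x,\rho)$ for a closed ball, $d_S$ for the distance to $S$, and $P_S$ for the projector onto $S$. The letters $c$ and $C$ denote strictly positive constants which may change from line to line. Up to Lemma 4.1, these constants and those implied by $O(\cdot)$ are independent of the small parameter $\theta$.

## 2. PRELIMINARIES

We first record the known upper bound; see [4] and [10] for more general results.

**Proposition 2.1** *Let $(x_n)_{n\ge0}$ be an orbit of Algorithm 1.2 for a $\kappa$-regular pair and let $z\in S$. Then $(\|x_n-z\|)_{n\ge0}$ is nonincreasing. If $(\lambda_n)_{n\ge0}$ lies in $[\delta,2-\delta]$, where $\delta\in\,]0,1[$, then*

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\frac\delta2\|x_{n+1}-x_n\|^2\quad\text{and}\quad d_S(x_{n+1})^2\le\Big(1-\frac{\delta^2}\kappa\Big)d_S(x_n)^2. \tag{4}$$

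*Proof.* By [6, Propositions 2.3(ii) and 2.4],
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\lambda_n(2-\lambda_n)L_n^2\|\bar x_n-x_n\|^2$$
and $L_n\ge1$. Moreover, (1) gives $L_n^2\|\bar x_n-x_n\|^2\ge d_S(x_n)^2/\kappa$. □

For $q\in[1/2,1]$, let $\mathcal C_q$ be the class of functions $\Phi\colon\mathcal H\to[0,+\infty[$ such that $\Phi^q$ is convex. Such functions are convex.

**Lemma 2.2** *The class $\mathcal C_q$ contains the nonnegative convex functions which are positively homogeneous of degree $2$. It is stable under sums, integrals with respect to positive measures, and suprema, provided that these are finite.*

*Proof.* The square root of such a homogeneous function is the gauge of a convex set. Stability under sums and integrals follows from Minkowski's inequality in $L^{1/q}$, and stability under suprema is clear. □

A continuous convex function $\Phi$ is *$\Lambda$-smooth at $x$* if there is a vector $g$ such that

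$$(\forall y\in\mathcal H)\quad\Phi(x+y)\le\Phi(x)+\langle g\mid y\rangle+\Lambda\|y\|^2/2. \tag{5}$$

In this case $\Phi$ is differentiable at $x$ and $g=\nabla\Phi(x)$.

**Lemma 2.3** *Let $\Phi$ be continuous, convex, and $\Lambda$-smooth at every point of a nonempty set $\mathcal M$. Then some convex function with $\Lambda$-Lipschitz gradient on $\mathcal H$ has the same values and gradients as $\Phi$ on $\mathcal M$.*

*Proof.* Take $x$ and $z$ in $\mathcal M$, with gradients $g_x$ and $g_z$. Combining (5) for $y=(g_z-g_x)/\Lambda$ with the subgradient inequality at $z$, we get
$$\Phi(x)\ge\Phi(z)+\langle g_z\mid x-z\rangle+\|g_x-g_z\|^2/(2\Lambda).$$
The theorem of Azagra and Mudarra [3] states that values and gradients satisfying this inequality on an arbitrary subset of a Hilbert space extend to a convex function with $\Lambda$-Lipschitz gradient. □

## 3. A CONVEX FUNCTION WITH OBLIQUE GRADIENTS

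Let $\mathcal G=L^2(\mathbb R^2)$. This section is devoted to the following result.

**Theorem 3.1** *Let $\theta>0$ be sufficiently small and put $q=1/2+\theta^{5/4}$. There exist $\beta>0$, $\Lambda\ge2$, a function $h\colon\mathcal G\to\mathbb R$, a unit vector $u_0$, and a set $\mathcal M\supset[0,+\infty[\,u_0$ with the following properties.*

(i) *$h\in\mathcal C_q$, the function $h-\beta\|\cdot\|^2/2$ is convex, and $\|\cdot\|^2/4\le h\le\|\cdot\|^2$.*

(ii) *For every $x\in\mathcal M$, $h$ is $\Lambda$-smooth at $x$ and $x-s\nabla h(x)\in\mathcal M$ for every $s\ge0$.*

(iii) *For every $x\in\mathcal M$,*

$$\theta\|x\|/2\le\|\nabla h(x)-x\|\le2\theta\|x\|\quad\text{and}\quad|\langle\nabla h(x)-x\mid x\rangle|\le\theta^{3/2}\|x\|^2. \tag{6}$$

As with the resisting oracles of [11], each gradient will have a component in an almost unused direction. Here that direction must be a function of the position alone. It will be indexed by the logarithm $t$ of the norm, which renews it during short steps, and by a counter $\nu$, which renews it after a long step.

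### 3.1. Construction

Define $\omega>0$, $\ell$, $\beta$, and $b$ by

$$\theta=\ell^{16},\qquad\ell=\exp(-\omega^{-4}),\qquad\beta=\ell\omega^{-3},\qquad b=e^{-30}\theta. \tag{7}$$

Every assertion in this section is made for $\omega$ sufficiently small. For $x\in\mathcal G\smallsetminus\{0\}$, we write $r=\|x\|$, $t=\ln r$, and $u=x/r$. The variables in $\mathbb R^2$ are $(k,\tau)$.

Fix a smooth function $\chi\ge0$ supported in $[-1,1]$ with $\int\chi^2=1$, and set
$$v(\nu,t)\colon(k,\tau)\mapsto\ell^{-1/2}\chi(k-\nu)\chi\big((\tau-t)/\ell\big).$$
These are nonnegative unit vectors, and $\|\partial_\nu^i\partial_t^jv\|\le C\ell^{-j}$ for $i+j\le2$. Since $\int\chi\chi'=0$,

$$\begin{aligned}&\langle v(\nu',t')\mid v(\nu,t)\rangle\ge1-C\big(|\nu-\nu'|+|t-t'|/\ell\big),\\&|\langle v(\nu',t')\mid\partial_\nu v(\nu,t)\rangle|\le C|\nu-\nu'|.\end{aligned} \tag{8}$$

Let $Q_K$ be multiplication by the indicator function of $\{k\ge K\}$, and let $A_\nu$ be multiplication by $\exp(\min\{k-\nu,5\})$. Define the closed cone

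$$D_\nu=\big\{x\in\mathcal G\mid Q_{\nu-1}x\le0,\ \ Q_{\nu+5}x=0,\ \ \|Q_{\nu-5}x\|\le\theta\|x\|/100\big\}. \tag{9}$$

Fix a smooth function $\zeta\colon\mathbb R\to[0,1]$ equal to $1$ on $]-\infty,1]$ and to $0$ on $[2,+\infty[$. Put
$$J_x(\nu)=\langle u\mid v(\nu,t)\rangle\quad\text{and}\quad w_\nu(x)=\theta J_x(\nu)\,\zeta\big(\|Q_{\nu-1}u\|^2/\theta\big).$$
Finally, put $h_\nu(0)=0$,

$$h_\nu(x)=r^2\big(\tfrac12+w_\nu(x)\big)-\beta\big(\|A_\nu x\|-br\big)^2-\big(\tfrac12-e^{12}\beta\big)d_{D_\nu}(x)^2,\quad\text{and}\quad h=\sup_{\nu\in\mathbb R}h_\nu. \tag{10}$$

*Proof of Theorem 3.1*(i). We have
$$\begin{aligned}h_\nu(x)={}&r^2\big(\beta+w_\nu(x)\big)+\big(\tfrac12-e^{12}\beta\big)\big(r^2-d_{D_\nu}(x)^2\big)\\&+\beta\big((e^{12}-1-2b^2)r^2-2\|A_\nu x\|^2\big)+\beta\big(\|A_\nu x\|+br\big)^2.\end{aligned}$$
Here $r^2-d_{D_\nu}(x)^2=\sup_{z\in D_\nu}(2\langle x\mid z\rangle-\|z\|^2)$ and $\|A_\nu\|\le e^5$. Thus the last three terms are nonnegative, convex, and positively homogeneous of degree $2$.

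To treat the first term, regard $w=w_\nu$ as a function of $(u,t)$. On its support $\|Q_{\nu-1}u\|\le\sqrt{2\theta}$, whence
$$|\partial_t^jw|\le C\theta^{3/2}\ell^{-j}\ \ (j\le2),\qquad\|\partial_t^j\nabla_uw\|\le C\theta\ell^{-j}\ \ (j\le1),\qquad\|\nabla_u^2w\|\le C\theta^{1/2}.$$
Differentiate at $x$ in the direction $r(y_1u+y_2)$, where $y_1\in\mathbb R$ and $y_2\perp u$. Then
$$\dot t=y_1,\qquad\dot u=y_2,\qquad\ddot t=\|y_2\|^2-y_1^2,\qquad\ddot u=-2y_1y_2-\|y_2\|^2u.$$
For $P\in\{q,1\}$, the second derivative of $r^{2P}(1+w/\beta)^P$, divided by $r^{2P}$, is therefore
$$2P(1+w/\beta)^P\big((2P-1)y_1^2+\|y_2\|^2\big)+O\big(\beta^{-1}(\theta^{3/2}\ell^{-2}y_1^2+\theta^{1/2}\|y_2\|^2)\big).$$
The error is $O(\ell^{21}y_1^2+\ell^7\|y_2\|^2)$, whereas $2q-1=2\ell^{20}$. Hence the first term lies in $\mathcal C_q$ and is $\beta$-strongly convex; lines through $0$ are handled by continuity. By Lemma 2.2, the same holds for $h_\nu$.

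Clearly $h_\nu(x)\le r^2$, so both properties pass to $h$. As $\nu\to+\infty$, we have $\|A_\nu x\|\to0$ and $d_{D_\nu}(x)\le\|Q_{\nu-5}x\|\to0$. Thus $h(x)\ge r^2/4$. □

### 3.2. Tame points

If $x\ne0$ vanishes for large $k$, define its *counter* $\bar\nu=\bar\nu(x)$ by $\|e^ku\|=be^{\bar\nu}$. Then

$$(\forall K\in\mathbb R)\quad\|Q_{\bar\nu-K}u\|\le be^K. \tag{11}$$

**Definition 3.2** Such a point $x$ is *tame* if
$$Q_{\bar\nu+2}u=0,\qquad Q_{\bar\nu-3}u\le0,\qquad\|1_{\{|\tau-t|\le\ell\}}Q_{\bar\nu-3}u\|\le10\theta\ell.$$

Let $x$ be tame and let $|\nu-\bar\nu|\le1$. By (11), $x\in D_\nu$ and the factor $\zeta$ equals $1$ near $x$. Moreover, $\|A_\nu u\|=be^{\bar\nu-\nu}$. Therefore

$$h_\nu(x)/r^2=\tfrac12+\theta J_x(\nu)-\beta b^2(e^{\bar\nu-\nu}-1)^2. \tag{12}$$

On this interval, $\theta J_x$ and its first two derivatives are $O(\theta^2\ell)=O(\omega^3\beta b^2)$. The last term in (12) has a unique, nondegenerate maximum at $\bar\nu$. Hence (12) has a unique maximizer $\nu(x)$ in $[\bar\nu-1,\bar\nu+1]$, and

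$$|\nu(x)-\bar\nu|\le\frac{C|J_x'(\nu(x))|}{\beta\theta}\le C\omega^3, \tag{13}$$

$$|\nu-\bar\nu|\le1\quad\Rightarrow\quad h_\nu(x)\le h_{\nu(x)}(x)-c\beta\theta^2r^2|\nu-\nu(x)|^2. \tag{14}$$

The function $d_{D_\nu}^2$ has gradient $0$ at the points of $D_\nu$. Thus, for $|\nu-\bar\nu|\le1$,

$$\nabla h_\nu(x)=(a+\xi A_\nu^2)x+\theta r\,v(\nu,t), \tag{15}$$

where
$$a=1+\theta\langle u\mid v(\nu,t)+\partial_tv(\nu,t)\rangle+2\beta b(\|A_\nu u\|-b)\quad\text{and}\quad\xi=2\beta(e^{\nu-\bar\nu}-1).$$
Let $G(x)$ be the vector (15) for $\nu=\nu(x)$. For this value of $\nu$,

$$a=1+O(\theta^2),\qquad|\xi|\le C|J_x'(\nu(x))|/\theta\le C\ell,\qquad\|A_\nu u\|+\|A_\nu^2u\|\le C\theta. \tag{16}$$

### 3.3. Orbits

Put $u_0=v(0,0)$. Take $x_0\in\,]0,+\infty[\,u_0$ and an arbitrary sequence $(s_n)_{n\ge0}$ in $[0,+\infty[$. As long as $x_n$ is tame, set
$$x_{n+1}=x_n-s_nG(x_n).$$
The quantities attached to $x_i$ carry the index $i$. In particular, $\nu_i=\nu(x_i)$, $v_i=v(\nu_i,t_i)$, and $A_i=A_{\nu_i}$. Note that $x_n$ is supported in the union of the supports of $u_0,v_0,\dots,v_{n-1}$.

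Step $i$ is *short* if $s_i\le1/10$ and *long* otherwise. It is a *flip* if $a_is_i>1$. A *run* is an interval of consecutive short steps. When $a_is_i\neq1$, put
$$\sigma_i=\frac{s_i}{1-a_is_i},\qquad\eta_i=|\sigma_i|,\qquad\Delta_i=\sigma_i^2-2\sigma_i\langle u_i\mid v_i\rangle/\theta.$$
Then $|\Delta_i-\eta_i^2|\le20\ell\eta_i$. Short steps satisfy $\eta_i\le1/8$ and $\Delta_i\ge\eta_i^2$, long steps satisfy $\eta_i\ge1/10$, and flips satisfy $a_i\eta_i>1$. By (15),

$$x_{i+1}=(1-a_is_i)r_iy_i,\quad\text{where}\quad y_i=(1-\sigma_i\xi_iA_i^2)u_i-\sigma_i\theta v_i. \tag{17}$$

Consider the hypothesis

$(\mathrm H_n)$ for every $i<n$, $x_i$ is tame and $|\xi_i|\le\omega\ell$.

It has three direct consequences for the steps $i<n$ with $a_is_i\ne1$. First, expanding (17) and using (16), we get for every $K\in[-\infty,\nu_i-1]$

$$\|Q_Ky_i\|^2=\|Q_Ku_i\|^2+\theta^2\big(\Delta_i+O(\omega\ell(\eta_i+\eta_i^2))\big). \tag{18}$$

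Second, if $\eta_i\le5$, then $\|y_i\|=1+O(\theta^2\eta_i)$ and

$$t_{i+1}-t_i=-\ln|1+a_i\sigma_i|+O(\theta^2\eta_i)\ge-2\eta_i. \tag{19}$$

Third, if $m\le j\le n$ and $\eta_i\le5$ for $m\le i<j$, then iterating (17) gives

$$u_j=\pm\rho u_m-\theta\sum_{i=m}^{j-1}(-1)^{F(i,j)}\eta_i\rho_iv_i,\quad\text{with}\quad|\ln\rho_i|\le C\omega\ell\sum_{l=i}^{j-1}\eta_l. \tag{20}$$

Here $\rho$ and the $\rho_i$ are strictly positive functions of $k$, and $F(i,j)$ is the number of flips strictly between $i$ and $j$.

**Lemma 3.3** *Suppose that $(\mathrm H_n)$ holds. Then $x_n\neq0$ and the following are true.*

(i) *Every short step $i<n$ satisfies $\eta_i/2\le t_i-t_{i+1}\le2\eta_i$ and $|\bar\nu_{i+1}-\bar\nu_i|\le C\eta_i$.*

(ii) *Every run $I\subset[0,n[$ satisfies $\sum_{i\in I}\Delta_i\ge c\ell\sum_{i\in I}\eta_i-C\ell^2$.*

(iii) *If $i\le j\le n$, then $\bar\nu_j\ge\bar\nu_i-1/2$. If, in addition, $[i,j[$ contains a long step, then $\bar\nu_j\ge\bar\nu_i+23$.*

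*Proof.* (i): The first assertion follows from (19). On the support of $v_i$, we have $u_i\le0$ and $e^{-2}\le e^{k-\bar\nu_i}\le e^2$. Hence
$$\|e^{k-\bar\nu_i}y_i\|^2=b^2\big(1+O(\omega\ell\eta_i)+E_i\big),\quad\text{where}\quad c\Delta_i\le E_i\le C\Delta_i.$$
Dividing by $\|y_i\|^2$ and taking logarithms, we obtain

$$c\Delta_i-C\omega\ell\eta_i\le\bar\nu_{i+1}-\bar\nu_i\le C\eta_i. \tag{21}$$

(ii): Let $c_1>0$ be a small absolute constant. Divide $I$ into consecutive groups, closing a group as soon as the sum of its $\eta_i$ reaches $c_1\ell$. Let $j$ belong to a group which starts at $m$. By (i), (8), and (13), $\langle v_i\mid v_j\rangle\ge1/2$ for $m\le i<j$, and $u_m\le0$ on the support of $v_j$. Thus (20) yields
$$-\langle u_j\mid v_j\rangle\ge\frac\theta4\sum_{i=m}^{j-1}\eta_i.$$
Consequently $\sum\Delta_j\ge(\sum\eta_j)^2/4$ on each group. Every group, except possibly the last, has $\sum\eta_j\ge c_1\ell$. This proves (ii).

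(iii): By (ii) and (21), the counter decreases by at most $C\ell^2$ over any run. If step $i$ is long, then $x_{i+1}=s_ir_i(\rho u_i-\theta v_i)$ for a function $\rho$ with $|\rho|\le10$. Hence $\|\rho u_i-\theta v_i\|\le11$, while (11) gives
$$\|Q_{\bar\nu_i-2}(\rho u_i-\theta v_i)\|\ge\theta-10e^2b\ge\theta/2.$$
Therefore $\exp(\bar\nu_{i+1}-\bar\nu_i)\ge e^{-2}\theta/(22b)\ge e^{24}$, and (iii) follows. These estimates also show that neither type of step produces the zero vector. □

**Proposition 3.4** *$(\mathrm H_n)$ holds for every $n\in\mathbb N$.*

*Proof.* We have $\bar\nu_0\ge29$, so that $Q_{\bar\nu_0-3}u_0=0$. Thus $x_0$ is tame and $\xi_0=0$.

Now suppose that $(\mathrm H_n)$ holds. By Lemma 3.3(iii) and (13), $Q_{\bar\nu_n+2}u_n=0$. Let $m\le n$ be minimal such that $[m,n[$ contains no long step. The same lemma gives $Q_{\bar\nu_n-3}u_m=0$. By (20),
$$Q_{\bar\nu_n-3}u_n=-\theta\sum_{i=m}^{n-1}\eta_i\rho_iQ_{\bar\nu_n-3}v_i\le0.$$
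Only the indices with $t_i-t_n\le2\ell$ contribute on $\{|\tau-t_n|\le\ell\}$. By Lemma 3.3(i), they form a final segment $I$ of $[m,n[$ with $\sum_{i\in I}\eta_i\le4\ell$. In particular, $\rho_i=1+O(\ell^2)$ for $i\in I$. Hence $x_n$ is tame.

For $i\in I$, Lemma 3.3(i) and (13) give $|\nu_i-\nu_n|\le C\omega^3$. The second inequality in (8) then yields $|J'_{x_n}(\nu_n)|\le C\theta\ell\omega^3$. By (16), $|\xi_n|\le C\ell\omega^3\le\omega\ell$. □

### 3.4. Comparison with the other pieces

It remains to show that $\nu(x_n)$ attains the supremum in (10). The danger is that an orbit may return to a direction which it has already used. The next lemma measures how much it has moved in new directions in the meantime.

**Lemma 3.5** *Let $m\le n$ and $K\in\mathbb R$. Suppose that $\|Q_Ku_n\|\le4\theta$ and that $K\le\nu_i-1$ for every $i\in[m,n[$. Then $a_is_i\ne1$ on $[m,n[$ and, with sums taken over this interval,*

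$$\theta^{-2}\|Q_Ku_n\|^2\ge(1-C\ell)\sum_{i\ \mathrm{long}}\eta_i^2+c\ell\sum_{i\ \mathrm{short}}\eta_i-C\ell^2. \tag{22}$$

*Proof.* Put $N_i=\theta^{-2}\|Q_Ku_i\|^2$ and suppose that $N_{i+1}\le17$. If $a_is_i=1$, then (15) and (16) give $u_{i+1}=-v_i+O(\ell)$, which is impossible. We may thus apply (18) with $K$ and with $-\infty$ to get
$$N_{i+1}\ge N_i+\Delta_i-C\omega\ell(\eta_i+\eta_i^2).$$
A long step therefore increases $N_i$ by at least $(1-C\ell)\eta_i^2$. By Lemma 3.3(ii), a run increases it by at least $c\ell\sum\eta_i-C\ell^2$. Since $\eta_i\ge1/10$ for long steps, each of them absorbs the loss $C\ell^2$ of the run that follows it.

Hence, if $N_{j+1},\dots,N_n$ are at most $17$, then $N_n-N_j$ is at least the right-hand side of (22) with sums over $[j,n[$. In particular $N_j\le16+C\ell^2\le17$. Backward induction on $j$ completes the proof. □

**Proposition 3.6** *For every $n\in\mathbb N$ and every $\nu\in\mathbb R$,*

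$$\theta J_{x_n}(\nu)\le\big(\tfrac12-e^{12}\beta\big)d_{D_\nu}(u_n)^2. \tag{23}$$

*Proof.* Write $J=J_{x_n}(\nu)$ and $d=d_{D_\nu}(u_n)$, and suppose that (23) fails. Then $J>0$. The definition of $D_\nu$ gives

$$d^2\ge J^2+\|Q_{\nu+5}u_n\|^2\quad\text{and}\quad\|Q_{\nu-5}u_n\|\le d+\theta(1+d)/100. \tag{24}$$

Thus $J\le d$, and the failure of (23) implies $d\le3\theta$ and $\|Q_{\nu-5}u_n\|\le4\theta$.

*Step 1: The relevant steps have bounded weights.* The vector $u_n$ is supported in $\{k\ge-1\}$. Hence $\nu>4$ and $Q_{\nu-1}u_0=0$. Since $J\neq0$, there is a first index $m<n$ with $\nu_m>\nu-2$, and $Q_{\nu-1}u_m=0$. By Lemma 3.3(iii) and (13), $\nu_i\ge\nu-3$ for $i\ge m$. Lemma 3.5 with $K=\nu-5$ shows that $\eta_i\le5$ on $[m,n[$ and that $\sum_{i=m}^{n-1}\eta_i\le C/\ell$. Consequently (20) applies on this interval, with $\rho_i\le2$.

*Step 2: A long step is followed by a flip.* Let $I$ be the set of $i\in[m,n[$ such that $|\nu_i-\nu|\le2$, $|t_i-t_n|\le2\ell$, and $F(i,n)$ is odd. By (20),
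$$0<J\le2\theta\sum_{i\in I}\eta_i.$$
Put $j=\max I$ and choose a flip $i^*\in\,]j,n[$. By Lemma 3.3(iii), $[\min I,j[$ contains no long step. By Lemma 3.3(i), the sum of the $\eta_i$ over this interval is at most $8\ell$. Hence $J\le2\theta(\eta_j+8\ell)$.

On the other hand, $a_{i^*}\eta_{i^*}>1$, so that (22) gives $\|Q_{\nu-5}u_n\|\ge(1-C\ell)\theta$. By (24), $d\ge9\theta/10$, and the failure of (23) forces $J>\theta/3$. Thus $\eta_j>1/8$ and step $j$ is long. It follows that $\nu_i\ge\nu+20$ for every $i>j$.

*Step 3: Returning to the same radius has a cost.* Put
$$T=\sum_{j<i<n,\ i\ne i^*}\eta_i\quad\text{and}\quad N=\theta^{-2}\|Q_{\nu+5}u_n\|^2.$$
Lemma 3.5, applied on $[j+1,n[$ with $K=\nu+5$, gives
$$N\ge\eta_{i^*}^2+c\ell T-C\ell.$$
Next, sum (19) over $[j,n[$ and use $t_n-t_j\le2\ell$ and $\eta_j\le5$. We obtain $-\ln(a_{i^*}\eta_{i^*}-1)\le2T+C$, that is, $a_{i^*}\eta_{i^*}\ge1+ce^{-2T}$. Therefore
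$$N\ge1+ce^{-2T}+c\ell T-C\ell.$$
Either $e^{-2T}\ge\sqrt\ell$ or $T\ge\omega^{-4}/4$. In both cases, $N\ge1+c\ell\omega^{-4}=1+c\beta/\omega$.

By (24), $d^2\ge J^2+\theta^2N\ge2\theta J\sqrt N$. Hence
$$\big(\tfrac12-e^{12}\beta\big)d^2\ge\theta J\,(1-2e^{12}\beta)\sqrt{1+c\beta/\omega}\ge\theta J,$$
which is a contradiction. □

*Proof of Theorem 3.1*(ii)–(iii). Let $\mathcal M$ consist of $0$ and of all points of all orbits of Section 3.3. The assertions at $0$ follow from (i). Take $x\in\mathcal M\smallsetminus\{0\}$.

Suppose that $|\nu-\bar\nu|\ge1$. Since $\nu\mapsto\|A_\nu u\|$ is nonincreasing, $\big|\|A_\nu u\|-b\big|\ge b/2$. Since $w_\nu(x)\le\theta\max\{J_x(\nu),0\}$, Proposition 3.6 gives $h_\nu(x)/r^2\le1/2-\beta b^2/4$. On the other hand, (12) gives $h_{\nu(x)}(x)/r^2\ge1/2-10\theta^2\ell$. Together with (14), these inequalities show that

$$(\forall\nu\in\mathbb R)\quad h_\nu(x)\le h_{\nu(x)}(x)-c\beta\theta^2r^2m_\nu^2,\quad\text{where}\quad m_\nu=\min\{1,|\nu-\nu(x)|\}. \tag{25}$$

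In particular, $h(x)=h_{\nu(x)}(x)$.

There are constants $c'>0$ and $C'>0$, depending only on $\theta$, such that for every $\nu\in\mathbb R$ and every $y\in B(0,c'r)$

$$h_\nu(x+y)\le h_\nu(x)+\langle G(x)\mid y\rangle+C'\big(m_\nu r\|y\|+\|y\|^2\big). \tag{26}$$

Indeed, if $|\nu-\bar\nu|\le1$, deleting the distance term in (10) gives a majorant of $h_\nu$ which agrees with it at $x$. Its Hessian is uniformly bounded on $B(x,c'r)$, where $\|A_\nu\cdot\|\ge br/4$. Its gradient at $x$ is (15), which is $C'r$-Lipschitz in $\nu$. If $|\nu-\bar\nu|>1$, then $m_\nu\ge1/2$. In that case it suffices to note that $\|G(x)\|\le2r$ and that the convex function $h_\nu$, which lies between $0$ and $\|\cdot\|^2$, is $Cr$-Lipschitz on $B(0,2r)$.

Combining (25) and (26) and maximizing over $m_\nu$, we obtain (5) for $h$, with $g=G(x)$ and $\|y\|\le c'r$. For $\|y\|>c'r$, it follows from $0\le h\le\|\cdot\|^2$ after enlarging $\Lambda$. Hence $\nabla h=G$ on $\mathcal M\smallsetminus\{0\}$, and (ii) holds.

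Finally, (15) and (16) give $G(x)-x=\theta r\big(v(\nu(x),t)+O(\ell)\big)$ and $\langle G(x)-x\mid x\rangle=O(\theta^2r^2)$. This proves (iii). □

## 4. AVERAGING OVER THE SCALES OF CURVATURE

By (6), for every $x\in\mathcal M$ and every $s\ge0$,

$$\|x-s\nabla h(x)\|^2\ge R(s)\|x\|^2,\quad\text{where}\quad R(s)=(1-s)^2+\frac{\theta^2s^2}4-2\theta^{3/2}s|1-s|. \tag{27}$$

For $h=\|\cdot\|^2/2$, the factor would be $(1-s)^2$, whose logarithm has integral zero against $s^{-3/2}ds$. This identity underlies the exponent $1/2$ of Chebyshev acceleration. Obliqueness moves the critical exponent.

**Lemma 4.1** *Let $\theta$ be sufficiently small and put $\alpha=1/2+\theta/30$. Then*

(i) *$\inf R>0$, and there is $s_*\in\,]1,3[$ such that $R\le1$ on $[0,s_*]$ and $R\ge1$ on $[s_*,+\infty[$;*

(ii) *$\displaystyle\int_0^{+\infty}\ln R(s)\,s^{-1-\alpha}ds>0$.*

*Proof.* Put $R_0(s)=(1-s)^2+\theta^2s^2/4$. Since $R_0(s)\ge\theta s|1-s|$, we have $R=R_0(1-E)$, where
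$$0\le E(s)=2\theta^{3/2}s|1-s|/R_0(s)\le2\sqrt\theta.$$

(i): It follows that $\inf R>0$ and that $R\le1$ on $[0,1]$. On $[1,+\infty[$, $R$ is a convex quadratic with $R(1)<1<R(3)$.

(ii): For $z\in\mathbb C\smallsetminus\,]-\infty,0]$, integration by parts and Euler's reflection formula give
$$\int_0^{+\infty}\ln(1+zs)\,s^{-1-\alpha}ds=\frac{\pi z^\alpha}{\alpha\sin\pi\alpha}.$$
Take $z=-1+\mathrm i\theta/2$, so that $R_0(s)=|1+zs|^2$. We have
$$\alpha\arg z=\alpha\big(\pi-\arctan(\theta/2)\big)\le\pi/2-\theta/8.$$
Thus $\int_0^{+\infty}\ln R_0(s)\,s^{-1-\alpha}ds\ge c\theta$. The claim follows because $\ln(1-E)\ge-2E$ and $\int_0^{+\infty}E(s)s^{-1-\alpha}ds\le C\theta^{3/2}\ln(1/\theta)$. □

We now fix $\theta$ so that Theorem 3.1 and Lemma 4.1 hold and $\alpha>q$. From here on, constants may depend on this fixed number. For $\epsilon\in\,]0,1/2]$, let $\pi_\epsilon$ be the probability measure on $[\epsilon,1]$ with density $\alpha(\epsilon^{-\alpha}-1)^{-1}\mu^{-1-\alpha}$.

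**Proposition 4.2** *There is a constant $C$ such that, for every $\epsilon\in\,]0,1/2]$, every $n\in\mathbb N$, and all $\gamma_0,\dots,\gamma_{n-1}$ in $[0,+\infty[$,*

$$\int\prod_{i<n}R(\gamma_i\mu)\,\pi_\epsilon(d\mu)\ge\exp(-Cn\epsilon^\alpha). \tag{28}$$

*Proof.* For $\gamma>0$,
$$\int_\epsilon^1\ln R(\gamma\mu)\,\mu^{-1-\alpha}d\mu=\gamma^\alpha\int_{\gamma\epsilon}^\gamma\ln R(s)\,s^{-1-\alpha}ds.$$
By Lemma 4.1(ii), there is $\gamma_*$ such that $\int_0^\gamma\ln R(s)\,s^{-1-\alpha}ds\ge0$ for $\gamma\ge\gamma_*$. For such $\gamma$, the right-hand side above is nonnegative. Indeed, if $\gamma\epsilon\le s_*$, the omitted part of the integral is nonpositive, and otherwise the integrand is nonnegative. For $\gamma<\gamma_*$, the right-hand side is at least $-\gamma_*^\alpha\int_0^{+\infty}|\ln R(s)|s^{-1-\alpha}ds$.

Hence $\int\ln R(\gamma\mu)\,\pi_\epsilon(d\mu)\ge-C\epsilon^\alpha$ for every $\gamma\ge0$. Sum over the steps and apply Jensen's inequality. □

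## 5. APPLICATION TO THE GRADIENT METHOD

**Theorem 5.1** *There are absolute constants $\alpha>1/2$, $c>0$, $C>0$, and $\kappa_0$ such that the following hold in every infinite dimensional separable Hilbert space.*

(i) *For every $\kappa\ge\kappa_0$, there exist a $(1/\kappa)$-strongly convex function $f$ with $1$-Lipschitz gradient and minimizer $0$, and a unit vector $x_0$, such that every orbit of (3) from $x_0$ satisfies*
$$(\forall n\in\mathbb N)\quad\|x_n\|\ge\exp(-Cn/\kappa^\alpha).$$

(ii) *There exist a convex function $f$ with $1$-Lipschitz gradient and minimizer $0$, and a unit vector $x_0$, such that every orbit of (3) from $x_0$ satisfies*
$$(\forall n\ge1)\quad f(x_n)-\min f\ge c\,n^{-r},\quad\text{where}\quad r=1+\frac1{2\alpha}<2.$$

*Proof.* Apply Lemma 2.3 to $h-\beta\|\cdot\|^2/2$ and add back the quadratic term. We obtain a $\beta$-strongly convex function $\varphi$ with the same values and gradients as $h$ on $\mathcal M$. Its gradient is Lipschitz with constant $\Lambda'=\Lambda+\beta$. Since $0\in\mathcal M$, we have $\varphi(0)=0$ and $\varphi\ge\beta\|\cdot\|^2/2$.

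Given a probability measure $\pi$ on $]0,1]$, we work in $L^2(\pi;\mathcal G)$, which is isometric to the given space. Set
$$f(x)=\frac1{\Lambda'}\int\mu\,\varphi(x(\mu))\,\pi(d\mu)\quad\text{and}\quad x_0(\mu)\equiv u_0.$$
Then $\nabla f$ is $1$-Lipschitz, and (3) reads
$$x_{n+1}(\mu)=x_n(\mu)-(\gamma_n\mu/\Lambda')\nabla\varphi(x_n(\mu)).$$
By Theorem 3.1(ii) and (27), $x_n(\mu)\in\mathcal M$ and $\|x_n(\mu)\|^2\ge\prod_{i<n}R(\gamma_i\mu/\Lambda')$.

(i): Take $\pi=\pi_\epsilon$ with $\epsilon=\Lambda'/(\beta\kappa)$ and apply (28).

(ii): Take $\pi(d\mu)=a\mu^{a-1}d\mu$, where $a=\alpha-1/2$. For every $\epsilon\in\,]0,1/2]$, (28) gives
$$f(x_n)\ge c\int_\epsilon^1\mu^a\|x_n(\mu)\|^2d\mu\ge c\,\epsilon^{1+a}\int\|x_n(\mu)\|^2\pi_\epsilon(d\mu)\ge c\,\epsilon^{1+a}\exp(-Cn\epsilon^\alpha).$$
Choose $\epsilon=n^{-1/\alpha}/2$. □

**Remark 5.2**

- The function and the starting point are chosen before the steps. The theorem therefore covers exact and inexact line searches, Polyak and Barzilai–Borwein steps, all their nonnegative multiples, and every realization of a random rule with nonnegative steps.
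- The bounds of [17], [18], [19] for prescribed schedules have much better exponents. What is new here is the order of the quantifiers.
- The best exponent attainable by random step sizes is left open in [20]. By (ii), it is strictly smaller than $2$ for nonnegative steps. By (i), the full acceleration obtained in [2] for separable functions does not extend to all smooth strongly convex functions on a Hilbert space.

## 6. APPLICATION TO EXTRAPOLATED PARALLEL PROJECTIONS

### 6.1. From functions to pairs of sets

The square root of $d_{S_1}^2+d_{S_2}^2$ is always convex, so Theorem 5.1 does not apply directly to Algorithm 1.2. However, replacing $\Phi$ by $\Phi^q$ preserves the directions of the gradients. We use this observation together with the fact that $q$ is closer to $1/2$ than $\alpha$ is.

**Lemma 6.1** *There is a constant $C_0$ with the following property. Let $\mathcal K$ be a Hilbert space, $\epsilon\in\,]0,1]$, and $M\ge1$. Let $\Phi\in\mathcal C_q$ satisfy $\epsilon\|\cdot\|^2/4\le\Phi\le\|\cdot\|^2$ on $\mathcal K$. Then there are closed convex sets $S_1$ and $S_2$ with nonempty interiors in $\mathcal K\times\mathbb R$ such that*

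(i) *$0\in S_1\cap S_2\subset B(0,1/10)$;*

(ii) *for every closed subspace $V$ of $\mathcal K$, their traces on $V\times\mathbb R$ form a $\kappa$-regular pair in that space, where $\kappa=C_0M^{2q-1}/\epsilon$;*

(iii) *if $\Phi$ is $\Lambda$-smooth at $x$ and $\epsilon/64\le\Phi(x)\le M\epsilon$, then one iteration of Algorithm 1.2 with relaxation $\lambda$ sends $(x,0)$ to $(x-\gamma\nabla\Phi(x),0)$, where*

$$\frac{\lambda\Phi(x)}{2\|\nabla\Phi(x)\|^2}\le\gamma\le\frac{2\lambda\Phi(x)}{\|\nabla\Phi(x)\|^2}. \tag{29}$$

*Proof.* Put
$$a=(\epsilon/400)^q,\qquad c_0=(8\Lambda)^{-1/2}(M\epsilon)^{1/2-q},\qquad\phi=c_0(\Phi^q-a),\qquad Z=\{\phi\le0\}.$$
Then $B(0,\sqrt\epsilon/20)\subset Z\subset B(0,1/10)$. Let $\mathcal A$ be the set of continuous affine minorants $m$ of $\max\{\phi,0\}$ with $\|\nabla m\|\le1/2$. Define
$$S_1=\big\{(y,\rho)\in\mathcal K\times\mathbb R\mid(\forall m\in\mathcal A)\ \ m(y)\le\rho\sqrt{1-\|\nabla m\|^2}\big\},$$
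and let $S_2$ be its image under $(y,\rho)\mapsto(y,-\rho)$. Note that $0\in\mathcal A$ and that $S_1\supset Z\times[0,+\infty[$. The half-space associated with $m$ has unit outer normal $\mathbf n_m=(\nabla m,-\sqrt{1-\|\nabla m\|^2})$.

(i)–(ii): Let $j$ be the gauge of $Z$ and put $\psi=c_0a\max\{j-1,0\}$. The convexity of $\phi$ on rays gives $\psi\le\max\{\phi,0\}$. The convex function $\psi$ has Lipschitz constant at most $20c_0a/\sqrt\epsilon\le1/2$, so it is a supremum of members of $\mathcal A$. Hence
$$\rho\le0\quad\Rightarrow\quad d_{S_1}(y,\rho)\ge\max\{|\rho|,\psi(y)\},$$
and symmetrically for $S_2$. In particular, $S_1\cap S_2=Z\times\{0\}$. For $y\in V\smallsetminus Z$,
$$d_{Z\cap V}(y)\le\|y-y/j(y)\|\le(j(y)-1)/10=\psi(y)/(10c_0a).$$
Distances to the traces are at least the distances to the sets. Thus the traces satisfy (1) with constant $2(1+(10c_0a)^{-2})\le C_0M^{2q-1}/\epsilon$.

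(iii): We have $\phi(x)>0$. Put $g=\nabla\phi(x)=c_0q\Phi(x)^{q-1}\nabla\Phi(x)$. Since $\Phi\ge0$, (5) implies $\|\nabla\Phi(x)\|^2\le2\Lambda\Phi(x)$, whence $\|g\|\le1/2$. The tangent $m_x$ of $\phi$ at $x$ therefore belongs to $\mathcal A$.

By (5), the concavity of the $q$th power, and the inequality $c_0\Lambda\Phi(x)^{q-1}\phi(x)\le1/8$,
$$(\forall y\in\mathcal K)\quad\phi(x+y)\le\phi(x)+\langle g\mid y\rangle+\|y\|^2/(4\phi(x)).$$
The right-hand side is nonnegative, so it majorizes $m(x+y)$ for every $m\in\mathcal A$. Taking $y=2\phi(x)(\nabla m-g)$ gives
$$m(x)\le\phi(x)\big(1-\|\nabla m-g\|^2\big)\le\phi(x)\langle\mathbf n_m\mid\mathbf n_{m_x}\rangle,$$
where we have used $\|\mathbf n_m-\mathbf n_{m_x}\|^2\le2\|\nabla m-g\|^2$. This says that $(x,0)-\phi(x)\mathbf n_{m_x}\in S_1$. That point is the projection of $(x,0)$ onto a half-space containing $S_1$, so it equals $P_{S_1}(x,0)$.

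By symmetry, the averaged displacement in (2) is $(-\phi(x)g,0)$ and the extrapolation factor is $\|g\|^{-2}$. Hence
$$\gamma=\lambda\,\frac{1-a\Phi(x)^{-q}}q\,\frac{\Phi(x)}{\|\nabla\Phi(x)\|^2}.$$
Since $a\Phi(x)^{-q}\le2/5$, (29) follows. □

**Lemma 6.2** *In Lemma 6.1, suppose that $\mathcal K$ is separable. Let $z_0=(x_0,0)$ with $\|x_0\|\le11/10$, let $I\subset[0,2]$ be a compact interval, and let $N\in\mathbb N$. Suppose that every orbit from $z_0$ with relaxations in $I$ satisfies $\|z_N\|\ge3/4$. Then there is a finite dimensional subspace $V\ni x_0$ such that, for the traces of the sets on $V\times\mathbb R$, every orbit from $z_0$ with relaxations in $I$ satisfies $d_S(z_n)>d_S(z_0)/2$ for $n\le N$.*

*Proof.* Take increasing finite dimensional subspaces $V_m\ni x_0$ with dense union. Since $S_1$ and $S_2$ have nonempty interiors, each is the closure of the increasing union of its traces. The projectors onto the traces, which are nonexpansive, therefore converge pointwise to $P_{S_1}$ and $P_{S_2}$.

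Suppose that, for every $m$, some orbit in $V_m\times\mathbb R$ with relaxations in $I$ has $\|z_N\|<7/10$. Pass to a subsequence along which the first $N$ relaxations converge. The orbit for $(S_1,S_2)$ with the limiting relaxations stays outside $S_1\cap S_2$ up to time $N$. Its denominators in (2) are thus nonzero [6, Proposition 2.4]. By induction, the first $N$ iterates converge to those of this orbit, which is a contradiction.

For some $m$, we therefore have $\|z_n\|\ge\|z_N\|\ge7/10$ for all orbits and all $n\le N$. Then $d_S(z_n)\ge6/10$, while $d_S(z_0)\le11/10$. □

### 6.2. Arbitrary relaxations

**Theorem 6.3** *There are absolute constants $p>1/2$, $c>0$, and $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$, there exist a finite dimensional Euclidean space, a $\kappa$-regular pair in it, and a starting point such that every orbit of Algorithm 1.2 from that point, with arbitrary relaxations in $[0,2]$, satisfies*
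$$n\le c\kappa^p\quad\Rightarrow\quad d_S(x_n)>d_S(x_0)/2.$$

*Proof.* Define $\epsilon$ by $\kappa=C_0\epsilon^{-2q}$. On $\mathcal K=L^2(\pi_\epsilon;\mathcal G)$, set
$$\Phi(x)=\int\mu\,h(x(\mu))\,\pi_\epsilon(d\mu)\quad\text{and}\quad x_0(\mu)\equiv u_0.$$
By Theorem 3.1(i) and Lemma 2.2, Lemma 6.1 applies with $M=1/\epsilon$. The function $\Phi$ is $\Lambda$-smooth at every $x$ with values in $\mathcal M$, with gradient $\mu\mapsto\mu\nabla h(x(\mu))$. This gradient is measurable because $\nabla h$ is Lipschitz on $\mathcal M$, by Lemma 2.3.

Let $N$ be the largest integer such that $\exp(-CN\epsilon^\alpha)\ge9/16$, with $C$ as in (28). We claim that, for $n\le N$, every orbit from $(x_0,0)$ has the form $(x_n,0)$, where $x_n$ is obtained by nonnegative gradient steps on $\Phi$, takes its values in $\mathcal M$, and satisfies $3/4\le\|x_n\|\le1$.

Suppose that this holds up to some $n<N$. Then $\epsilon/64\le\Phi(x_n)\le M\epsilon$, so the next iteration is a nonnegative gradient step by Lemma 6.1(iii). By Theorem 3.1(ii), $x_{n+1}$ takes its values in $\mathcal M$. Inequalities (27) and (28) give $\|x_{n+1}\|\ge3/4$, and Proposition 2.1 with $z=0$ gives $\|x_{n+1}\|\le1$. This proves the claim.

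Lemma 6.2 with $I=[0,2]$ now yields the theorem with $p=\alpha/(2q)>1/2$. □

### 6.3. Relaxations bounded away from 0 and 2

When every iteration uses at least a fixed fraction of the extrapolated step, we can determine the exact order.

**Theorem 6.4** *Let $\delta\in\,]0,1[$. There are constants $c_\delta>0$ and $\kappa_\delta$ with the following property. For every $\kappa\ge\kappa_\delta$, there exist a finite dimensional Euclidean space, a $\kappa$-regular pair in it, and a starting point such that every orbit of Algorithm 1.2 from that point, with relaxations in $[\delta,2-\delta]$, satisfies*
$$n\le c_\delta\kappa\quad\Rightarrow\quad d_S(x_n)>d_S(x_0)/2.$$
*Conversely, for every $\kappa$-regular pair, every orbit with such relaxations halves $d_S$ within $\lceil2\kappa/\delta^2\rceil$ iterations.*

*Proof.* The converse follows from (4). For the lower bound, put
$$w_-=\frac\delta{100}\inf R,\qquad\Gamma=8\Big(1+\frac1{w_-}\Big),\qquad w_+=\frac{2^{11}\Gamma}{\delta^3},\qquad M=1+w_+.$$
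Define $\epsilon$ by $\kappa=C_0M^{2q-1}/\epsilon$, and take $\kappa$ so large that $\epsilon\le\delta/100$. Apply Lemma 6.1 on $\mathcal K=\mathcal G\times\mathbb R$ to
$$\Phi(y,\rho)=h(y)+\epsilon\rho^2/2,$$
and start from $(x_0,0)$, where $x_0=(\sqrt\epsilon\,u_0,1)$.

We claim that, for $n\le1/(4\Gamma\epsilon)$, the iterate has the form $(x_n,0)$ with $x_n=(y_n,\rho_n)$ and

$$y_n\in\mathcal M,\qquad w_-\le w_n\le w_+,\qquad1-n\Gamma\epsilon\le\rho_n\le1, \tag{30}$$

where $w_n=\|y_n\|^2/\epsilon$. This is true for $n=0$. Suppose that it holds for some $n$ with $n+1\le1/(4\Gamma\epsilon)$. Then $\rho_n\ge3/4$, the function $\Phi$ is $\Lambda$-smooth at $x_n$, and Theorem 3.1 gives
$$\frac{1+w_n}4\le\frac{\Phi(x_n)}\epsilon\le1+w_n\quad\text{and}\quad\frac{w_n}2\le\frac{\|\nabla\Phi(x_n)\|^2}\epsilon\le2w_n+\epsilon.$$
By Lemma 6.1(iii), the next iteration is a gradient step with
$$\frac\delta{16}\le\frac{\delta(1+w_n)}{8(2w_n+\epsilon)}\le\gamma_n\le\frac{8(1+w_n)}{w_n}\le\Gamma.$$
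Hence $y_{n+1}\in\mathcal M$, and $\rho_{n+1}=(1-\gamma_n\epsilon)\rho_n$ satisfies (30).

If $w_n\le\delta/100$, then $\gamma_n\ge3$, so that $w_{n+1}\ge w_n$ by (27) and Lemma 4.1(i). Otherwise, (27) gives $w_{n+1}\ge w_-$. For the upper bound, (4) with $z=0$ yields
$$\|x_{n+1}\|^2\le\|x_n\|^2-2^{-10}\delta^3\epsilon w_n.$$
Since $\rho_n^2-\rho_{n+1}^2\le2\Gamma\epsilon$, we get $w_{n+1}\le(1-2^{-10}\delta^3)w_n+2\Gamma\le w_+$. This proves (30).

In particular, $\|x_n\|\ge3/4$ for $n\le1/(4\Gamma\epsilon)$. Lemma 6.2 with $I=[\delta,2-\delta]$ completes the proof. □

**Remark 6.5**

- The closest lower bound for an extrapolated step that we know is [7, Theorem 3.1]. It concerns a constant multiple of Polyak's step on a planar quadratic, with a starting point adapted to that multiple, and the instability of the resulting orbit is also studied there. Theorem 6.4 covers all relaxation sequences in $[\delta,2-\delta]$ on a single problem, so its bound cannot be avoided by perturbing the relaxations within this interval.
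- Gains from extrapolation are quantified in [10], and Chebyshev extrapolation for linear systems is analyzed in [9]. Our bounds are worst-case statements for general convex sets and are compatible with these results.
- The weights in Algorithm 1.2 are fixed. We make no claim about varying weights or blocks, or about negative steps in (3).
- The number $p-1/2$ given by the proof is extremely small. The exact exponent for arbitrary relaxations in $[0,2]$ lies in $]1/2,1]$ and is not determined here.
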